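# Token-based Function Computation with Memory: Message Complexity and Kemeny's Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Token-based function Computation with Memory (TCM) algorithm of Salehkaleybar and Golestani, a token walks at random until it finds the trail of a token with a larger identifier, which it then chases. We determine the message complexity of this algorithm for random identifiers and any fixed sending probability in $(0,1)$. With uniformly random identifiers, on every connected graph whose degrees are within a constant ratio, the expected number of token transmissions has the order of Kemeny's constant, the average hitting time of the graph. It is therefore $\Theta(n)$ on complete graphs and regular expanders, which is optimal, and $\Theta(n\log n)$ on the two-dimensional torus. With degree-weighted random identifiers, the same law holds on connected graphs of bounded average degree, and on every connected graph up to an additive $n\,\mathrm{polylog}(n)$. For degree-weighted identifiers we also show that, on every connected graph, the expected running time equals the intersection time of two random walks up to polylogarithmic factors.

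## I. Introduction

Many network protocols need a sum, an average or a maximum of values held by different nodes. In a sensor network, the energy spent on this task is governed by the number of messages. Saligrama and Alanyali [2] proposed token algorithms to keep this number small without maintaining a spanning tree. In their Coalescing Random Walk (CRW) algorithm, each node releases a token carrying its value, and tokens walk at random and merge when they meet. CRW sends $\Theta(n\log n)$ messages on the complete graph and $O(n\log^2 n)$ on the two-dimensional torus. Its running time on general graphs is studied in [3], [4].

Salehkaleybar and Golestani [1] let each node remember the largest unique identifier (UID) it has seen and the edge by which that token left. Tokens with smaller UIDs follow these edges. For the resulting TCM algorithm they obtained time $O(\sqrt{n\log n})$ on complete graphs. For messages, they argued informally for $O(n\log n)$ on complete and Erdős–Rényi graphs and gave no bound for the torus. Their simulations showed a gain over CRW of at least a constant factor. This left open whether memory changes the order of the message cost, and which property of the network determines that cost.

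We show that the relevant property is Kemeny's constant $\mathcal K$, the expected time for one random walk to reach a target drawn from the stationary distribution. Our contributions, for any fixed sending probability in $(0,1)$, are the following.

- With uniformly random UIDs, TCM sends $\Theta(\mathcal K)$ messages in expectation on every connected graph of bounded degree ratio. No symmetry or expansion is assumed. With degree-weighted random UIDs, it suffices that the average degree be within a constant factor of the minimum degree. Without that condition, the upper bound gains an additive $n\,\mathrm{polylog}(n)$ (Theorem III.1).
- With degree-weighted random UIDs, on every connected graph, we give spectral upper and lower bounds on the number of tokens still walking at random at each time (Theorem III.2).
- With degree-weighted random UIDs, on every connected graph, the expected running time is the intersection time up to polylogarithmic factors (Theorem IV.1).

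The closest earlier result is Wilson's theorem [5] that loop-erased walks, run one after another, build a spanning tree in expected time of order $\mathcal K$. It does not apply to TCM, where walks run simultaneously and overwrite each other's trails, and where every token must also travel until it catches another.

We borrow several techniques. Removing walks by priority appears in [3], and second moments of intersection counts are used in [6], [7]. Our lower bound begins with the Caro–Wei argument for independent sets [13]. The links between loop erasure, escape probabilities and capacity come from the theory of loop-erased walks [8], [9]. Exposing a random order in batches follows the analysis of greedy independent sets in [10].

Section II describes the model and the algorithm. Sections III and IV analyze messages and time, and Section V concludes. Two lemmas are proved in the appendices.

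## II. The TCM Algorithm

### A. System model

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and degrees $d_v$. Its simple random walk has transition matrix $P$ and stationary law $\pi(v)=d_v/(2|E|)$. Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_n\le2$ be the eigenvalues of $L=I-P$, with eigenfunctions $\phi_j$ orthonormal in $L^2(\pi)$. If $H_y$ is the hitting time of $y$, the eigentime identity [11] states that for every $x$,

$$\mathcal K:=\sum_{j\ge2}\frac1{\gamma_j}=\sum_y\pi(y)\,\mathbb E_xH_y. \tag{1}$$

We have $(n-1)/2\le\mathcal K\le n^3$. For a measure $\nu$, we write $\nu(f)=\sum_v\nu(v)f(v)$.

UIDs are assigned at random. Node $v$ draws an independent exponential variable with rate proportional to $\mu(v)>0$, where $\mu$ is a probability law. A smaller draw means a larger UID. Put

$$\kappa=\max_v\max\Big\{\frac{\mu(v)}{\pi(v)},\frac{\pi(v)}{\mu(v)}\Big\},\qquad \Lambda=1+\log\frac1{n\min_v\mu(v)}.$$

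Two choices need only local information.

- *Uniform UIDs* use rate $1$. This is the random assignment suggested in [1]. Here $\Lambda=1$ and $\kappa\le d_{\max}/d_{\min}$.
- *Degree-weighted UIDs* use rate $d_v$. Here $\kappa=1$ and $\Lambda=1+\log(\bar d/d_{\min})$, where $\bar d$ is the average degree.

### B. Description of the algorithm

We use the algorithm of [1] unchanged. Each node starts with a token carrying its value and UID, and has a Poisson clock of rate one. Node $v$ stores $memory(v)$, the largest UID it has seen, and a pointer to a neighbor. When the clock of a node holding a token rings, there are two cases.

- *Random walk mode.* If the token's UID equals $memory(v)$, then with probability $p=p_{send}$ the node sends it to a uniform neighbor and points to that neighbor.
- *Chasing mode.* Otherwise, the node sends the token along its pointer.

Transmission is instantaneous. Two tokens at one node merge, combining their values and keeping the larger UID.

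Let $T_{run}$ be the first time at which one token remains, and let $M$ be the number of transmissions up to that time. The final broadcast of the result is not counted. We fix $p\in(0,1)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$ and an upper bound for $\kappa$.

### C. Trails and routes

Let $X_1,X_2,\dots$ be independent random walks of rate $p$ started from $\mu$, and let $\mathcal F_k$ be generated by the first $k$ of them. Starting from $S_0=\emptyset$, define times and subsets of $V\times[0,\infty)$ by

$$\tau_k=\inf\{t:(X_k(t),t)\in S_{k-1}\},\qquad \Gamma_k=\{(X_k(s),t):s<\tau_k,\ s\le t\},\qquad S_k=S_{k-1}\cup\Gamma_k.$$

We call $\Gamma_k$ the *trail* of $k$. The *owner* of $(v,t)$ is the least $k$ with $(v,t)\in\Gamma_k$.

Call $k$ *real* if $X_k(0)$ differs from all earlier starting points, or equivalently if $\tau_k>0$. There are exactly $n$ real indices. Their starting points appear in the same random order as the nodes listed by decreasing UID. We identify them with the tokens, so token $1$ has the largest UID.

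Give each node an independent Poisson process of rate one. A pair $(v,\theta)$, with $\theta$ a point of the process at $v$, is a *tick*. Token $k$ is *free* before time $\tau_k$ and follows $X_k$. Afterwards, as long as it exists, it follows the pointer of its current node at each tick of that node.

**Lemma II.1.** *This process has the law of TCM. If $j$ owns $(v,t)$, then $memory(v)$ at time $t$ is the UID of $j$. Either $j$ is free and at $v$, or $v$ points along the last exit of $X_j[0,t\wedge\tau_j]$ from $v$. Following pointers at a fixed time leads to a free token without repeating a node, and owners do not increase on the way.*

*Proof.* Use induction over the moves. A free token $j$ is at a node it owns, so it is in random walk mode and sets the pointer when it leaves. The target has owner at most $j$. If the target's owner is $j$, then it holds token $j$ or has a later last exit. This excludes cycles.

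At time $\tau_k$, token $k$ is at a node with owner less than $k$, and following pointers keeps it at such nodes. It therefore stays in chasing mode and changes neither memories nor pointers. In both modes the jump rates are those of TCM. ∎

The *route* from a tick $(v,\theta)$ is the sequence of ticks obtained by following the pointer of $v$ at time $\theta$, waiting for the next tick of the node reached, and repeating. It stops at a tick whose node holds a free token. A chasing token moves at consecutive ticks of a route. Owners do not increase along a route.

For a space-time set $Y$, let $\sigma_k(Y)$ be the probability that the trail of a fresh walk from $\mu$, stopped on $S_k$, meets $Y$. Thus $\sigma_k(Y)=\Pr\{\Gamma_{k+1}\cap Y\ne\emptyset\mid\mathcal F_k\}$ for fixed $Y$. This quantity is monotone and subadditive in $Y$, and nonincreasing in $k$.

**Lemma II.2.** *(a) For fixed $Y$, we have $\mathbb E\sum_{k\ge0}\sigma_k(Y)\mathbf 1\{Y\cap S_k=\emptyset\}\le1$.*

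*(b) For a fixed increasing family $(Y_s)$ with real parameter $s$, and $0<x\le1$,*

$$\Pr\{\exists s:\ Y_s\cap S_k=\emptyset,\ \sigma_k(Y_s)\ge x\}\le(1-x)^k.$$

*Proof.* In (a), the $k$-th term has expectation equal to the probability that $\Gamma_{k+1}$ is the first trail to meet $Y$.

For (b), let $\mathcal Y_j$ be the collection of those $Y_s$ that avoid $S_j$ and satisfy $\sigma_j(Y_s)\ge x$. These collections decrease with $j$. If $\mathcal Y_j\ne\emptyset$, the events that $\Gamma_{j+1}$ meets its members are nested, and each has conditional probability at least $x$. So with conditional probability at least $x$ they all occur, and then $\mathcal Y_{j+1}=\emptyset$. ∎

## III. Message Complexity of the TCM Algorithm

**Theorem III.1.** *For every connected graph, every $p\in(0,1)$ and every UID law $\mu$,*

$$c\,\mathcal K\le\mathbb EM\le C\big(\mathcal K+n\Lambda^{168}\big),$$

*where $c$ and $C$ depend only on $p$ and $\kappa$. In particular, $\mathbb EM=\Theta(\mathcal K)$ for uniform UIDs when $d_{\max}/d_{\min}$ is bounded, and for degree-weighted UIDs when $\bar d/d_{\min}$ is bounded.*

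We have not optimized the exponent. The last case includes all trees and all planar graphs. Table I lists consequences for uniform UIDs, obtained by inserting the known spectra in (1). An Erdős–Rényi graph with edge probability at least $2\log n/n$ has, with high probability, bounded degree ratio and $\gamma_2$ bounded away from zero [12]. Since $M\ge n-1$, the linear bounds are optimal.

**Table I. Expected number of messages.**

| Topology | CRW | TCM, from [1] | TCM, Theorem III.1 |
|---|---|---|---|
| Complete graph | $\Theta(n\log n)$ [2] | $O(n\log n)$, informal | $\Theta(n)$ |
| Erdős–Rényi, as above | $O(n\log n)$, informal [1] | $O(n\log n)$, informal | $\Theta(n)$ |
| Torus, dimension $2$ | $O(n\log^2n)$ [2] | none | $\Theta(n\log n)$ |
| Torus, fixed dimension $\ge3$ | $O(n\log n)$ [2] | none | $\Theta(n)$ |

We first count free tokens and then chasing tokens.

### A. Tokens in random walk mode

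Let $N(t)$ be the number of free tokens at time $t$, and put

$$q(t)=\operatorname{tr}(I+tL)^{-2}=\sum_{j\ge1}(1+t\gamma_j)^{-2}.$$

Note that $q(t)\le4q(2t)$.

**Theorem III.2.** *On every connected graph and for every $t>0$,*

$$1+\frac{\#\{j\ge2:\ pt\gamma_j\le1/40\}}{12\kappa^3}\ \le\ \mathbb EN(t)\ \le\ 2^{14}\kappa^2q(pt).$$

*Proof.* Free tokens are not affected by chasing tokens, so we may rescale time and let the walks have rate one.

*Upper bound.* Fix $t$, let $A_k=\{v:(v,t)\in S_k\}$, and define

$$u_{k,s}(v)=\Pr\nolimits_v\{X[0,s]\cap A_k=\emptyset\},\qquad B(s)=\sum_{k\ge0}\mathbb E\,\pi(u_{k,s}),$$

where $X$ is a fresh walk. Since $A_k$ contains the first $k$ starting points, $B(s)\le\sum_v\pi(v)/\mu(v)\le\kappa n$.

Let $0<s\le t$. Take an independent stationary walk $Y$, and let $\nu$ be its normalized occupation measure on $[0,s]$. Put

$$\bar P_s=\frac1s\int_0^se^{-aL}\,da,\qquad \mathcal E=\sum_{v,w}\nu(v)\nu(w)\frac{\bar P_s(v,w)}{\pi(w)}.$$

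Stationarity, reversibility and $(1-e^{-x})/x\le2/(1+x)$ give $\mathbb E\mathcal E\le2\operatorname{tr}\bar P_s^2\le8q(s)$.

Given $Y$ and $\mathcal F_k$, let $X$ be stationary and consider

$$Z=\int_0^s\frac{\nu(X(a))}{\pi(X(a))}\mathbf 1\{X[0,a]\cap A_k=\emptyset\}\,da.$$

By reversibility its mean is at least $s\,\nu(u_{k,s})$. Dropping the indicator bounds its second moment by $2s^2\mathcal E$. If $Z>0$, then $X$ reaches $Y[0,s]$ by time $t$ while still free. The second moment inequality therefore gives

$$\sigma_k(Y[0,s]\times\{t\})\ge\frac{\nu(u_{k,s})^2}{2\kappa\mathcal E}.$$

Write $F_k$ for the event $Y[0,s]\cap A_k=\emptyset$. Applying Lemma II.2(a) given $Y$, and then averaging, yields

$$\sum_k\mathbb E\big[\nu(u_{k,s})^2;F_k\big]\le16\kappa q(s). \tag{2}$$

We have $\sum_k\Pr(F_k)=B(s)$. Splitting $Y$ at an intermediate time shows that

$$\mathbb E\big[\nu(u_{k,s});F_k\mid\mathcal F_k\big]=\frac1s\int_0^s\pi(u_{k,a}u_{k,s-a}u_{k,s})\,da\ge\pi(u_{k,s}^3).$$

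Likewise $\pi(u_{k,2s})=\pi(u_{k,s}^2)$. Two applications of Cauchy–Schwarz, together with (2), give

$$B(2s)^4\le B(s)^2\Big(\sum_k\mathbb E\,\pi(u_{k,s}^3)\Big)^2\le16\kappa\,q(s)B(s)^3.$$

Hence $\beta=B/q$ satisfies $\beta(2s)^4\le2^{12}\kappa\,\beta(s)^3$. For $s\le1$ we have $q(s)\ge n/9$, so $\beta(s)\le9\kappa$. Repeated doubling gives $\beta(t)\le2^{12}\kappa$.

If token $k+1$ is free at time $2t$, then $X_{k+1}[t,2t]$ avoids $A_k$. Thus $\mathbb EN(2t)\le\kappa B(t)\le2^{14}\kappa^2q(2t)$.

*Lower bound.* Let $F=X[0,t]$. Write $\alpha_\mu$ and $\alpha_\pi$ for the probabilities, given $F$, that an independent walk from $\mu$ or $\pi$ meets $F$ by time $t$. A walk whose range on $[0,t]$ misses the ranges of all earlier walks is free at time $t$. Therefore

$$\mathbb EN(t)-1\ge\mathbb E_\mu\sum_{k\ge1}(1-\alpha_\mu)^k=\mathbb E_\mu\frac{1-\alpha_\mu}{\alpha_\mu}\ge\kappa^{-3}\,\mathbb E_\pi\Big[\frac1{\alpha_\pi}-1\Big]. \tag{3}$$

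Put $s=10t$ and $f(v)=\mathbb E_ve^{-H_F/s}$, so that $\pi(f)\ge e^{-1/10}\alpha_\pi$. The function $\rho=(I+sL)f$ is nonnegative, vanishes outside $F$, and satisfies $\pi(\rho f)=\pi(\rho)=\pi(f)$. So $\nu=\pi\rho/\pi(f)$ is a probability law on $F$. Expanding $\pi(\rho f)$ in eigenfunctions gives

$$\frac1{\pi(f)}=\sum_{j\ge1}\frac{\nu(\phi_j)^2}{1+s\gamma_j}. \tag{4}$$

The process $e^{a\gamma_j}\phi_j(X(a))$ is a martingale. For stationary $X$, Doob's inequality gives

$$\Big\|\sup_{a\le t}|\phi_j(X(a))-\phi_j(X(0))|\Big\|_2\le2\sqrt{e^{2t\gamma_j}-1}+t\gamma_j. \tag{5}$$

If $t\gamma_j\le1/40$, this is at most $1/2$, and so $\mathbb E\,\nu(\phi_j)^2\ge1/4$. Suppose there are $J\ge1$ such indices $j\ge2$. Then (4) gives

$$\mathbb E_\pi[1/\alpha_\pi]\ge e^{-1/10}(1+J/5)\ge1+J/12.$$

Substituting in (3) finishes the proof. The case $J=0$ is trivial. ∎

**Corollary III.1.** *We have $c\mathcal K\le\int_0^\infty(\mathbb EN(t)-1)\,dt\le C\mathcal K$.*

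*Proof.* The lower bound follows by integration. Again take rate one. Since $\int_0^{\mathcal K}q\le2\mathcal K$ and $q(\mathcal K)\le2$, it suffices to show that, from any state, a token $k\ne1$ stays free for expected time $O(\mathcal K)$.

Draw $y$ from $\pi$. By (1) and Markov's inequality, with probability at least $1/2$ the walk $X_1$ visits $y$ in the next $4\mathcal K$ time units and $X_k$ visits $y$ in the following $4\mathcal K$. On that event $k$ is no longer free. Repeating this experiment proves the claim. ∎

### B. Tokens in chasing mode

A chasing token may pass through many trails, and the token it follows may itself start chasing at full speed. We show that few trails take long to traverse, that routes use few trails, and that tokens crowding onto the remaining trails merge with each other.

Fix a large horizon $T$, and put $\ell=T^{23/24}$ and $\varepsilon=(1-p)/3$. We use the following consequence of Chernoff's bound and a union bound over integer endpoints. For a Poisson process of rate $\rho\le1$ and $z\ge1$,

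$$\Pr\big\{\exists\text{ interval }I\subseteq[0,T]:\ \big|\#\text{points in }I-\rho|I|\big|>\varepsilon|I|+z\big\}\le CT^2e^{-cz}. \tag{6}$$

The *loop erasure* of a finite walk is the path obtained by following last exits from its starting point to its endpoint.

**Definition III.1.** A real index $k$ is *long* if at least one of the following holds:

1. $k\le n/T^2$;
2. $X_k$ makes more than $(p+\varepsilon)|I|+\ell$ jumps in some interval $I\subseteq[0,T]$;
3. some stretch of $X_k[0,T\wedge\tau_k]$ has a loop erasure with more than $\ell$ edges.

Let $W$ be the union of the ranges $X_k[0,T]$ over long indices.

**Lemma III.1.** *For $T\ge C$, we have $\mathbb E|W|\le CnT^{-3/4}$.*

*Proof.* See Appendix A. ∎

**Lemma III.2.** *Let $h=\lceil\log T+\log\kappa+\Lambda\rceil$. For $T\ge C$, there is a random set of* bad *ticks, of expected size at most $nT^{-2}$, with the following property. Every part of a route that lies in $[0,T]$ and contains no bad tick has at most $Ch^7$ distinct owners greater than $n/T^2$. Here $C$ is absolute.*

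*Proof.* See Appendix B. ∎

Let $R(t)$ be the number of tokens at time $t$, in either mode, other than token $1$.

**Proposition III.1.** *For $T\ge C\Lambda^{168}$,*

$$\mathbb ER(T)\le\tfrac16\,\mathbb ER(T/2)+2\big(\mathbb EN(T/2)-1\big)+CnT^{-5/4}. \tag{7}$$

*Proof.* Consider a window $[t,t+T/8]\subseteq[T/2,T]$. A token other than $1$ that exists at time $t$ is *lonely* if it takes part in no merge during the window. Then

$$R(t+T/8)\le\tfrac12\big(R(t)+\#\text{lonely tokens}\big). \tag{8}$$

At most $N(T/2)-1$ lonely tokens are free at time $t$. It remains to count those that are chasing.

Let $w$ be a node from which some token has already departed. Its *gap* $D(w)\ge1$ is the number of pointer steps from $w$ to the next node holding a token. The gap equals one just after a departure from $w$.

Pointers change only at departures. So $D(w)$ can increase only when the token at the far end moves, and then by at most one. Hence the number $I_w$ of increases during $[0,T]$ is dominated by a Poisson variable of mean $T$.

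Put $g=\lfloor c_1\sqrt T\rfloor$ for a small absolute constant $c_1$. We divide the lonely chasing tokens according to their behavior in the first half of the window.

*Case 1: the gap at the token's node is at most $g$ at some time.* Until the token merges, its own moves decrease this gap by one at rate one. Increases have size one and occur at rate at most one. The gap is therefore dominated by a simple symmetric random walk, and a merge occurs no later than that walk hits zero.

By the strong Markov property and the reflection principle, the probability of no merge in the next $T/16$ time units is $O(g/\sqrt T)$. This is at most $1/8$ for small $c_1$. The expected contribution of this case is at most $\mathbb ER(t)/8$.

*Case 2: the token makes fewer than $(1-\varepsilon)|I|-\ell$ moves in some interval $I$.* By (6), this also contributes at most $\mathbb ER(t)/8$.

*Case 3: the token moves at a bad tick.* Different tokens use different ticks, so this contributes at most $nT^{-2}$.

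*Case 4: none of the above.* Let $j$ be an owner of some of the token's ticks, and suppose $j$ is not long. These ticks are consecutive. Say there are $m$ of them, the first at time $s$ and the last at time $s'$.

Consider the path from the token's node along the last exits of $X_j$, stopped at $\tau_j$, to the current endpoint of that walk. Just before time $s$ it has at most $\ell$ edges, since it is a loop erasure. Each of the $m$ moves shortens it by one, and each jump of $X_j$ lengthens it by at most one. Thus

$$(1-\varepsilon)(s'-s)-\ell\le m\le(p+\varepsilon)(s'-s)+2\ell.$$

Since $(1-\varepsilon)-(p+\varepsilon)=\varepsilon$, this gives $m\le C\ell$.

By Lemma III.2, owners that are not long account for at most $Ch^7\ell$ moves. For $T\ge C\Lambda^{168}$ this is at most $T/100$. In all, the token makes at least $(1-\varepsilon)T/16-\ell$ moves. So it makes at least $cT$ moves from nodes of $W$, each with gap greater than $g$.

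A departure from $w$ with gap greater than $g$ requires $g$ increases of $D(w)$ since the previous departure. The expected number of tokens in this case is therefore at most

$$\frac1{cTg}\,\mathbb E\sum_{w\in W}I_w\le\frac{2T\,\mathbb E|W|+\sum_w\mathbb E[I_w;I_w>2T]}{cTg}\le CnT^{-5/4},$$

by Lemma III.1 and the Poisson tail bound.

Substituting the four cases in (8) gives

$$\mathbb ER(t+T/8)\le\tfrac58\,\mathbb ER(t)+\tfrac12(\mathbb EN(T/2)-1)+CnT^{-5/4}.$$

Apply this to four consecutive windows and use $(5/8)^4<1/6$. ∎

### C. Proof of Theorem III.1

Free tokens other than $1$ send $p\int_0^\infty(\mathbb EN(t)-1)\,dt$ messages in expectation, all by time $T_{run}$. Corollary III.1 gives the lower bound.

Before $T_{run}$, messages are sent at rate at most $R(t)+1\le2R(t)$. Hence $\mathbb EM\le2\int_0^\infty\mathbb ER(t)\,dt$. Use $R\le n$ up to time $C\Lambda^{168}$, and integrate (7) from there to any time $U$. By Corollary III.1,

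$$\int_0^U\mathbb ER(t)\,dt\le\frac13\int_0^U\mathbb ER(t)\,dt+C\big(\mathcal K+n\Lambda^{168}\big).$$

Letting $U\to\infty$ proves the upper bound. The two special cases follow from $\mathcal K\ge(n-1)/2$. ∎

**Remark III.1.** The same bounds hold for the expected total time that nodes spend holding tokens before $T_{run}$. The robustness analysis in [1] rests on this quantity and estimates it on complete graphs by a fitted curve. The proof above shows that it is $\Theta(n)$ there.

## IV. Time Complexity of the TCM Algorithm

For independent walks $X,X'$ of rate one, the *intersection time* [6] is

$$t_I=\max_{x,y}\mathbb E_{x,y}\,\tau_I,\qquad \tau_I=\inf\{t:X[0,t]\cap X'[0,t]\ne\emptyset\}.$$

Using (1), we have $1/2\le t_I\le2\mathcal K$.

**Theorem IV.1.** *On every connected graph, with degree-weighted UIDs,*

$$c\,\frac{t_I}{\log n}\le\mathbb ET_{run}\le C\,t_I\log^8n,$$

*where $c$ and $C$ depend only on $p$. The upper bound also holds for uniform UIDs.*

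This theorem covers all topologies, but it does not sharpen the time bounds stated in [1] for particular ones.

*Proof.* *Upper bound.* We may assume that $n$ is large. Apply Lemma III.2 with $T=n^5$. For both UID laws $h=O(\log n)$, and with probability at least $1-n^{-9}$ there is no bad tick.

Divide time into blocks of length $4t_I/p$. In each block, the range of $X_1$ in the first half meets the range of $X_k$ in the second half with conditional probability at least $1/2$. So, except with probability $n^{-9}$, only token $1$ is free at time $T_0=Ct_I\log n$. By (6) with $z=C\log n$, we may also assume that the move counts of all tokens obey the corresponding bounds on $[0,T]$.

After $T_0$, the last exits of each trail $j\ne1$ are fixed. A token therefore makes at most $CT_0$ moves at ticks owned by $j$. Its route has $O(\log^7n)$ owners, so by time $T_1=CT_0\log^7n$ every remaining token is on the trail of token $1$. Its pointer distance from token $1$ is then at most $CT_1$. The comparison of speeds in Case 4 above shows that it merges by time $CT_1$.

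The exceptional events have probability $O(n^{-9})$. From any reachable state, the expected remaining time is $O(n^4)$. Indeed, each token other than $1$ stays free for expected time $O(\mathcal K)$. After that, each pointer distance to token $1$ is less than $n$ and has drift at most $-(1-p)$. The upper bound follows.

*Lower bound.* Since $T_{run}\ge\tau_2$, we have $\mathbb ET_{run}\ge\mathbb E_{\pi,\pi}\tau_I$. After time $C\log n/\gamma_2$, the law of any walk is at most $2\pi$. Hence $t_I\le C\log n/\gamma_2+4\,\mathbb E_{\pi,\pi}\tau_I$, and it remains to show that $\mathbb ET_{run}\ge c/\gamma_2$.

Subtract a $\pi$-median from $\phi_2$. Either the positive or the negative part of the result, call it $f$, satisfies $\pi(f^2)\ge1/2$. Also $\pi\{f>0\}\le1/2$. For $t=c/\gamma_2$ with $c$ small, (5) gives

$$\mathbb E_\pi\max_{a\le t}f(X(a))^2\le\tfrac43\,\mathbb E_\pi\min_{a\le t}f(X(a))^2.$$

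Integrating over levels, we find a nonempty set $F=\{f>z\}$, with $z>0$, such that

$$\Pr\nolimits_\pi\{X[0,t]\text{ meets }F\}\le\tfrac43\Pr\nolimits_\pi\{X[0,t]\subseteq F\}\le\tfrac23.$$

With probability at least $\frac13\cdot\frac34$, the walk $X_1$ misses $F$ up to time $t/p$ and the first walk that meets $F$ stays inside it throughout. That walk is then still free, so $T_{run}>t/p$. ∎

## V. Conclusions

With uniformly random UIDs and bounded degree ratio, all $n$ tokens of TCM together make as many moves, in order of magnitude, as one random walk needs to reach one random target. On complete graphs, memory thus saves a factor of order $\log n$ over CRW and makes the message count optimal in order.

We do not know whether the term $n\Lambda^{168}$ can be removed for degree-weighted UIDs on all simple graphs. Our results also do not address adversarial UIDs, node failures or changing topologies.

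## Appendix A

*Proof of Lemma III.1.* We show that the expected number of long indices is at most $CnT^{-7/4}$. This suffices, because real walks with more than $T$ jumps contribute at most $Cne^{-cT}$ to $\mathbb E|W|$.

The first condition of Definition III.1 contributes at most $nT^{-2}$. By (6), so does the second. A walk that fails the second condition makes at most $T$ jumps in $[0,T]$.

For the third condition, put

$$r=\lceil T^{22/24}\rceil,\qquad \delta=\frac{\ell}{32T},\qquad t_r=\frac{2r}p.$$

Fix $k$. Let $Z_0,Z_1,\dots$ be the jump chain of $X_k$, and let $A=\{v:(v,t_r)\in S_{k-1}\}$. Let $A_{a,m}$ be the union of $A$ and the loop erasure of $Z[a,m]$. Write $e(v,F)$ for the probability that a discrete walk from $v$ avoids $F$ at steps $1,\dots,r$.

*Step 1: unlikely escapes are rare.* Call $m\ge a$ *surprising for $a$* if $e(Z_m,A_{a,m})\le\delta$ and yet $Z_{m+1},\dots,Z_{m+r}$ avoid $A_{a,m}$.

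Condition on $\mathcal F_{k-1}$ and $Z_0$, and fix $a$ and a residue class modulo $r$. The number of surprising $m\le T$ in this class is dominated by a binomial variable with at most $2T/r$ trials and success probability $\delta$. It exceeds $4\delta T/r$ with probability at most $\exp(-cT^{1/24})$.

Discard $k$ if some $a\le T$ has more than $4\delta T=\ell/8$ surprising times $m\le T$, or if $X_k$ makes more than $3r$ jumps by time $t_r$. There are $n$ real indices, so the expected number of real indices discarded is at most $nT^{-2}$.

*Step 2: a long loop erasure has many points from which escape is likely.* Suppose that $k$ is not discarded, fails the second condition, and satisfies the third. Let $\eta$ be a loop erasure of $Z[a,b]$ with more than $\ell$ edges, where jump $b$ occurs by time $T\wedge\tau_k$.

A final segment of a loop erasure is again a loop erasure. After deleting $3r+1$ initial vertices, we may therefore assume $a>3r$. Each $Z_m$ with $a\le m<b$ is then reached after $t_r$ and before $\tau_k$, so it lies outside $A$.

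Let $s_j$ be the last visit to $\eta_j$ in $[a,b]$. The loop erasure of $Z[a,s_j]$ is $\eta[0,j]$, and $Z(s_j,b]$ avoids it. So for all but the last $r+1$ values of $j$, the $r$ steps after $s_j$ avoid $A_{a,s_j}=A\cup\eta[0,j]$. At most $\ell/8$ of these times are surprising. For large $T$, at least $\ell/2$ of these values of $j$ therefore satisfy

$$e(\eta_j,A\cup\eta[0,j])>\delta.$$

Call them *good*.

*Step 3: such a path is easy to hit.* Consider a stationary discrete walk of $r$ steps. For good $j$ and $0\le i\le r$, take the event that it is at $\eta_j$ at step $i$ and outside $A\cup\eta[0,j]$ at every other step. These events are disjoint. By reversibility, each has probability at least $\pi(\eta_j)\delta^2$.

On each of these events the walk avoids $A$. Independently of its jump chain, a walk of rate $p$ makes at least $r$ jumps by time $t_r$ with probability at least $1/2$. It then reaches $\eta_j$ by time $t_r$ while still free.

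Put $Y_s=\{(X_k(t),t):t<s\}$ and $\Phi=\sum_{m\le T}1/\pi(Z_m)$. The set $Y_{\tau_k}$ avoids $S_{k-1}$. By the preceding paragraphs and Cauchy–Schwarz,

$$\sigma_{k-1}(Y_{\tau_k})\ge\frac{r\delta^2}{2\kappa}\sum_{j\text{ good}}\pi(\eta_j)\ge x:=\frac{r\delta^2\ell^2}{8\kappa\Phi}.$$

This forces $x\le1$. Both $x$ and the family $(Y_s)$ depend only on $X_k$. Given $X_k$, Lemma II.2(b) bounds the probability of this situation by $(1-x)^{k-1}$.

The walks are identically distributed, and $\mathbb E\Phi\le\kappa n(T+1)$. Summing over $k$ gives at most

$$\mathbb E\frac1x\le\frac{8\kappa^2n(T+1)}{r\delta^2\ell^2}\le CnT^{-7/4}.\qquad∎$$

## Appendix B

*Proof of Lemma III.2.* All ticks and routes are restricted to $[0,T]$, and all constants are absolute.

Put $K=\lceil h^2/\min_v\mu(v)\rceil\le nh^2e^h$. Starting from $k=\lfloor n/T^2\rfloor$, form consecutive *batches*

$$I=\{k+1,\dots,k+b\},\qquad b=\lceil(k+1)/h^5\rceil,$$

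until $K$ is covered. There are at most $Ch^6$ batches, of total size at most $3K$.

Call a tick *bad* if its owner exceeds $K$, or if its owner lies in a batch $I$ and its route has at least $h$ owners in $I$. A part of a route without bad ticks has fewer than $h$ owners in each batch, which is the required property.

A given node is not among the first $K$ starting points with probability at most $e^{-h^2}$. So the expected number of ticks with owner above $K$ is at most $nTe^{-h^2}$.

Now fix a batch $I$. We may assume $b\ge h$, in which case $k\ge h^5$ and $b\le4k/h^5$. For $i\in I$, let $\hat\tau_i$ and $\hat\Gamma_i$ be the stopping time and trail of $X_i$ when it is stopped only on $S_k$. Then $\Gamma_i\subseteq\hat\Gamma_i$. Given $\mathcal F_k$, the trails $\hat\Gamma_i$ are independent, and each meets a set $Y$ with probability $\sigma_k(Y)$.

*Step 1: a bad tick has a witness.* For $J\subseteq I$, the *$J$-system* is the construction of Section II-C using only the walks with indices in $\{1,\dots,k\}\cup J$. For a tick $x$, let $Q(x,J)$ be the union of the following sets:

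- the paths $\{(X_j(t),t):t<\hat\tau_j,\ t\le T\}$ for $j\in J$;
- the route from $x$ in the $J$-system, up to and including its first tick not owned by a member of $J$, except that this last tick is omitted if it lies in $S_k$.

The set $Q(x,J)$ avoids $S_k$.

Suppose that the true owner of $x$ lies in $I$, and that no $\hat\Gamma_i$ with $i\in I\setminus J$ meets $Q(x,J)$. We claim that all owners in $I$ on the true route from $x$ belong to $J$.

By induction over $j\in J$ in increasing order, $\tau_j\wedge T$ is the same in both systems. Ticks of $Q(x,J)$ owned by members of $J$ therefore have the same owners and pointers in both. So the two routes agree until they stop or reach a tick $y$ not owned by a member of $J$. If $y\notin S_k$, then $y\in Q(x,J)$, and its true owner would exceed $k+b$. This is impossible, because owners do not increase along a route. Hence $y\in S_k$, all later owners are at most $k$, and the claim follows.

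If $x$ is bad because of $I$, start with its owner $i_1$ and apply the claim repeatedly. This produces distinct $i_1,\dots,i_h\in I$ such that $x$ is at a node of $X_{i_1}[0,T]$ and

$$\hat\Gamma_{i_{r+1}}\cap Q(x,\{i_1,\dots,i_r\})\ne\emptyset\qquad(1\le r<h). \tag{9}$$

Call any tuple $(x,i_1,\dots,i_h)$ with these properties a *witness*.

*Step 2: pieces.* A *piece* of $X_j$ is a set of one of two kinds:

- an initial part of its space-time path in $[0,T]$;
- for some $a$, a finite sequence of ticks starting at a node of $X_j[0,T]$, in which $(v,\theta)$ is followed by the next tick of the node to which $X_j$ last went from $v$, among its first $a$ jumps and before time $\theta$.

Suppose $X_j$ makes $N_j-1$ jumps in $[0,T]$ and its range carries $m_j$ ticks. Then its pieces form at most $1+N_jm_j$ increasing families, which are determined by $X_j$ and the ticks.

Each owner occupies one consecutive block of a route. So the set $Q$ in (9) is a union of at most $2r$ pieces of $X_{i_1},\dots,X_{i_r}$. Here a final tick with no owner is appended to the preceding block. If there is no such block, $\{x\}$ is a piece of $X_{i_1}$.

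Call $j$ *exceptional* if one of its pieces $Y$ avoids $S_k$ and has $\sigma_k(Y)\ge h^3/k$. Given the batch walks and the ticks, Lemma II.2(b) bounds the probability of this by

$$(1+N_jm_j)e^{-h^3}. \tag{10}$$

*Step 3: witnesses with no exceptional index.* The expected number of choices of $(i_1,x)$ is at most $2bT^2$. Condition on $\mathcal F_k$, the ticks and $X_{i_1},\dots,X_{i_r}$. If none of these indices is exceptional, the expected number of choices of $i_{r+1}$ satisfying (9) is at most $b\cdot2rh^3/k\le8/h$. The expected number of such witnesses is therefore at most

$$2bT^2(8/h)^{h-1}. \tag{11}$$

*Step 4: witnesses with an exceptional index.* By (9), for each $r\ge2$ there is a node $v_r$ that lies in $X_{i_r}[0,T]$ and in the range of an earlier walk of the witness, and is not among the first $k$ starting points.

Fix the indices. Let $\Sigma=\sum_rN_{i_r}$, and let $m$ be the number of ticks on the union of the $h$ ranges. Condition on the batch walks and the ticks, and fix $v_2,\dots,v_h$.

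The probability that none of these nodes is among the first $k$ starting points is at most $\exp(-\frac kh\sum_r\mu(v_r))$. The probability of an intersection of two events is at most the geometric mean of their probabilities. By (10), the probability that in addition some index is exceptional is at most

$$h(1+\Sigma m)\,e^{-h^3/2}\prod_{r=2}^he^{-k\mu(v_r)/(2h)}.$$

There are at most $m$ choices of $x$. Averaging over the ticks, the mean of $m(1+\Sigma m)$ is at most $3\Sigma^3T^2$.

Next condition only on the numbers of jumps, and reveal the walks in order. There are at most $\Sigma$ candidates for $v_r$. The walk $X_{i_r}$ visits a given node $v$ with probability at most $\Sigma\kappa\pi(v)\le\Sigma\kappa^2\mu(v)$. Since $z\,e^{-kz/(2h)}\le h/k$ for $z\ge0$, and $b\le k$, summing over $v_r$ and $i_r$ contributes a factor of at most $\Sigma^2\kappa^2h$.

The expected number of these witnesses is therefore at most

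$$3bhT^2e^{-h^3/2}(\kappa^2h)^{h-1}\,\mathbb E\Sigma^{2h+1}\le b\,e^{-h^3/2+Ch^2}. \tag{12}$$

Here we used $T,\kappa\le e^h$ and $\mathbb E\Sigma^{2h+1}\le(ChT)^{2h+1}$, which holds because $\Sigma-h$ is Poisson with mean $hpT$.

Summing (11) and (12) over the batches, the expected number of bad ticks is at most

$$nTe^{-h^2}+3nh^2e^h\Big(2T^2(8/h)^{h-1}+e^{-h^3/2+Ch^2}\Big).$$

Once $T$, and hence $h$, exceeds an absolute constant, this is at most $ne^{-2h}\le nT^{-2}$. ∎
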